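# Cheap Talk Remains Hard When Payoffs Are Mostly Uniform Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cheap talk game, an informed sender sends a costless message to a receiver, who then takes an action. Babichenko, Talgam-Cohen, Xu and Zabarnyi showed that optimizing over the equilibria of a finite game is NP-hard. Their reduction uses many actions and depends on exact ties, so it leaves open whether the problem is easy for typical payoffs.

We show that hardness survives uniform noise that is far larger than the payoffs. For an absolute constant $\gamma>0$, we encode any 3CNF formula in a game with four actions, $n$ states, and payoffs of absolute value at most $n^{-\gamma}$. An independent uniform $[0,1]$ variable is then added to every payoff of both players. With high probability, the following holds. If the formula is unsatisfiable, the message affects the action in no exact equilibrium, and the sender gets at most $0.51$. If it is satisfiable, some exact equilibrium gives her at least $0.63$.

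Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm decides whether communication can matter under uniform noise of any constant magnitude. For Gaussian or adversarial noise, we prove hardness at inverse-polynomial magnitude. In contrast, a constant slack in the sender's incentives makes optimization tractable for every fixed number of actions.

## 1 Introduction

Is it hard to tell whether communication helps in a typical game, or only in games whose payoffs have been tuned with care? In the *cheap talk* model of Crawford and Sobel [5], a sender who knows the state advises a receiver and cannot commit to what she will say. There is always a *babbling* equilibrium, in which the advice is ignored. The first question about any such game is whether something better is possible.

Babichenko, Talgam-Cohen, Xu and Zabarnyi [2] began the systematic algorithmic study of this question. They proved that the sender's best equilibrium utility is NP-hard to approximate within a small additive constant. With commitment, the corresponding problem is a linear program [7, 10]. They took their theorem as evidence that cheap talk has no simple general characterization.

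Economic theory, however, is usually content with a characterization for generic payoffs, and the instances of [2] are degenerate. Each action that is useful to the sender is a best response at exactly one posterior [2, Proposition 3.7]. Lowering the receiver's utility from that action by any amount removes it from play. The number of actions also grows with the instance. So it remained possible that cheap talk is easy outside a thin set of games.

Smoothed analysis [16] is the standard test of this possibility: an adversary picks an instance, which is then randomly perturbed. *We show that under uniform noise cheap talk stays hard, even when the noise exceeds the adversary's payoffs by a polynomial factor.*

### 1.1 Our Model and Results

We use the finite model of [2], with exact equilibria. An equilibrium is *influential* if the receiver's response depends on the signal.

Our main result (Theorem 3.1) places hard instances within distance $n^{-\gamma}$ of a four-action game with independent uniform payoffs. In these instances, either no equilibrium is influential, or some equilibrium is better than babbling for both players, and better by a constant for the sender.

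It follows that, under uniform noise of any constant magnitude and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, none of the following can be done in polynomial time (Corollary 3.2):

1. deciding whether an influential equilibrium exists;
2. approximating the sender's optimal utility within a fixed fraction of the noise magnitude;
3. finding a receiver-optimal or a welfare-maximizing equilibrium.

A deterministic version (Proposition 3.3) gives balls of radius $1/n$ throughout which the same alternative holds. This covers Gaussian and adversarial noise of inverse-polynomial magnitude. As a by-product, it gives a negative answer, unless $\mathrm P=\mathrm{NP}$, to the question of [2] whether every constant number of actions is tractable.

Finally, for any fixed number of actions, optimization takes polynomial time if the sender tolerates a constant regret (Proposition 4.1). So relaxing incentives by a constant helps, while perturbing payoffs by a constant does not.

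### 1.2 Our Techniques

With four actions, the receiver's strategy is a finite *menu* of points in a tetrahedron. A state is described by a *direction*, which the sender maximizes over the menu, and a *force*, which it exerts on the chosen point. The receiver best responds when the forces on each point are balanced or absorbed by the boundary. The proof has three ingredients.

**Encoding a formula in a menu.** We use groups of states in which any use of information hurts the receiver. These force the menu into a family of shapes indexed by the nonnegative solutions of a linear system. Balance of forces adds complementarity conditions, which encode the formula.

**Making the equilibrium survive.** We add weak zero-sum states that pull the menu back to its intended shape, and a still weaker common interest that keeps it from collapsing. A fixed-point argument then gives an exact equilibrium.

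**Undoing the noise.** Copying states averages out the receiver's noise. It does nothing for the sender's noise, since each copy acts on her own realized payoffs. We instead superimpose sixteen slightly shifted copies of the noise cube, with forces of alternating sign. They cancel everywhere except at the corners. Two corners reproduce the intended state. The other fourteen produce unwanted *ghosts*. We neutralize these with *guard* states, which penalize any menu that varies near a ghost. The intended menu is shaped like a thin needle and pays almost none of this penalty.

### 1.3 Related Literature

**Complexity of cheap talk.** The closest work is [2]. Besides the hardness result above, it gives polynomial algorithms for two actions and for a constant number of states. State-independent sender utilities admit a simple characterization [13]. Geffner [8] proves hardness with two actions for a different problem, the design of payment commitments. We know of no earlier hardness result for randomly perturbed cheap talk games.

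**Smoothed complexity of equilibria.** Chen, Deng and Teng [4] derived smoothed hardness of Nash equilibrium, under inverse-polynomial noise, from hardness of approximation. Boodaghians, Brakensiek, Hopkins and Rubinstein [3] reached noise of small constant magnitude, and thereby separated smoothed complexity from approximation. We borrow from them the idea of averaging noise over copies. Their games have many actions for both players, and the noise is small relative to the payoffs.

**Robustness of communication.** Park [15] proved that generic finite cheap talk games have finitely many equilibrium outcomes. The papers [1, 17] study which equilibria survive small perturbations of information or preferences. These works do not concern computational complexity.

**Tools from elsewhere.** Treating a menu of lotteries as a convex body is standard in screening; see Lahr and Niemeyer [12]. Our grid is modeled on Maxwell's correspondence between piecewise-linear surfaces and planar stresses [14], and on the honeycombs of Knutson and Tao [11]. Our weak states act as Lagrange multipliers, in the spirit of Glazer and Rubinstein [9]. The cancellation of shifted cubes is the elementary difference identity for box splines [6].

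### 1.4 Paper Organization

Section 2 defines the model and its geometric form. Section 3 proves the hardness results, with four lemmas deferred to Appendix A. Section 4 treats approximate incentives. Section 5 discusses limitations and open questions.

## 2 The Model

**Normal form cheap talk games.** A game $\langle A,\Omega,\mu,u_S,u_R\rangle$ has $m$ actions, $n$ states, a prior $\mu$, and utility vectors $u_S(\omega),u_R(\omega)\in\mathbb R^A$ for each state $\omega$. The sender (she) observes $\omega$ and sends a signal $\sigma$ with probability $\pi(\sigma\mid\omega)$. The signal set is finite and may have any size. The receiver (he) responds with a lottery $s[\sigma]\in\Delta(A)$.

**Cheap talk equilibrium.** The pair $(\pi,s)$ is an *equilibrium* if:

- in each state, the sender uses only signals that are best for her among those in $\operatorname{supp}(\pi)$;
- for each $\sigma\in\operatorname{supp}(\pi)$, the lottery $s[\sigma]$ is optimal for the receiver's posterior.

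Unused signals are answered like some used signal. An equilibrium is *influential* if $s[\sigma]$ is not constant on $\operatorname{supp}(\pi)$. Otherwise the common lottery is optimal for the prior, and the outcome is that of a babbling equilibrium.

**Perturbed games.** A *noise array* assigns vectors $\xi_\omega,\zeta_\omega\in[0,1]^A$ to each state. They are added to $u_S(\omega)$ and $u_R(\omega)$, respectively. In a *uniform* array, all entries are independent and uniform on $[0,1]$. For computational statements, the entries may be truncated to any polynomial number of bits that is at least $\log_2 n$. The proofs are unaffected.

### 2.1 The Geometry of Four-Action Games

Let $A=\{0,1,2,3\}$ and let the prior be uniform. Put
$$d_1=(-1,\tfrac13,\tfrac13,\tfrac13),\qquad d_2=(0,1,-1,0),\qquad d_3=(0,0,1,-1).$$
For a parameter $0<\varepsilon\le1$, write each lottery as
$$p(q)=(1,0,0,0)+q_1d_1+\varepsilon q_2d_2+\varepsilon q_3d_3,\qquad q\in T:=\{q\in\mathbb R^3:p(q)\ge0\}.$$
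The tetrahedron $T$ lies in the slab $0\le q_1\le1$ and has diameter $O(1/\varepsilon)$. It contains the ball of radius $1/20$ around $\bar q=(\frac12,0,0)$.

For $U\in\mathbb R^4$, define
$$\Pi_0U=(U\cdot d_1,\,U\cdot d_2,\,U\cdot d_3),\qquad \Lambda=\operatorname{diag}(1,\varepsilon,\varepsilon),\qquad \Pi=\Lambda\Pi_0.$$
Then $U\cdot p(q)=U_0+\Pi U\cdot q$, and the kernel of $\Pi$ consists of the constant vectors. Fix a rational linear *lift* $\theta\mapsto\widehat\theta$ from $\mathbb R^3$ to $\mathbb R^4$ with $\Pi\widehat\theta=\theta$ and $|\widehat\theta|=O(|\theta|/\varepsilon)$.

Write $s[\sigma]=p(q_\sigma)$, and call the points $q_\sigma$ the *menu*. The sender best responds exactly when each state $\omega$ uses only signals maximizing $\Pi u_S(\omega)\cdot q_\sigma$. This condition is unchanged if the menu is translated or multiplied by a positive number. The receiver best responds exactly when each $q_\sigma$ maximizes $R_\sigma\cdot q$ over $T$, where $R_\sigma$ is a fixed positive multiple of $\sum_\omega\pi(\sigma\mid\omega)\,\Pi u_R(\omega)$.

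## 3 The Smoothed Hardness of Cheap Talk

**Theorem 3.1.** *There are an absolute constant $\gamma>0$ and a polynomial-time algorithm that maps a 3CNF formula $\phi$ to a game with four actions, $n$ states, the uniform prior, and all utilities in $[-n^{-\gamma},n^{-\gamma}]$. After a uniform noise array is added, the following hold with probability at least $1-1/n$.*

*(a) Every babbling equilibrium gives the sender at most $0.51$.*

*(b) If $\phi$ is unsatisfiable, no equilibrium is influential.*

*(c) If $\phi$ is satisfiable, some equilibrium gives the sender at least $0.63$ and gives the receiver strictly more than babbling does.*

**Corollary 3.2.** *Let $\nu>0$ be a rational constant, or a rational function of $n$ computable in time $\operatorname{poly}(n)$ with $\nu\le n^\gamma/2$. Perturb four-action games with utilities in $[-1,1]$ by independent noise uniform on $[-\nu,\nu]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm does any one of the following for the perturbed game, with probability at least $2/3$ for every initial game:*

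1. *decide whether an influential equilibrium exists;*
2. *estimate the sender's optimal equilibrium utility within $\nu/10$;*
3. *output a receiver-optimal equilibrium, or a welfare-maximizing one.*

*Proof.* Apply $x\mapsto2\nu x-\nu$ to the perturbed utilities in Theorem 3.1, padding $\phi$ so that $n$ is large. The result is a game with utilities in $[-1,1]$ plus noise uniform on $[-\nu,\nu]$. The sender's gap becomes $0.24\nu$. In case (c), every receiver-optimal or welfare-maximizing equilibrium is influential. So each of the three tasks decides satisfiability. ∎

By Markov's inequality, this also rules out correct algorithms whose expected running time over the noise is polynomial.

**Proposition 3.3.** *For each fixed $m\ge4$, a deterministic polynomial-time algorithm maps $\phi$ to a game with $m$ actions, $n$ states and utilities in $[-1,2]$, such that (a)–(c) hold in every game obtained by changing each utility by at most $1/n$.*

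In particular, (a)–(c) hold with high probability under Gaussian noise of standard deviation at most $n^{-2}$.

Both results follow from one reduction, which needs only an equidistribution property of the noise.

**Definition 3.4.** Let the states be divided into *classes* of size $L=\kappa^{11}$. Divide $[0,1]^4$ into $\kappa^4$ equal subcubes. A noise array is *balanced* if, for every class and every subcube, the set $W$ of states of the class with $\xi_\omega$ in the subcube satisfies
$$\Big|\frac{|W|}{L}-\kappa^{-4}\Big|\le\kappa^{-5},\qquad \Big|\frac1L\sum_{\omega\in W}(\zeta_{\omega,a}-\zeta_{\omega,0})\Big|\le\kappa^{-5}\quad(a=1,2,3).$$

**Proposition 3.5.** *A polynomial-time algorithm maps $\phi$ to a power of two $\kappa$, larger than any prescribed constant, and a four-action game with the uniform prior. The game has at most $\kappa$ classes of $\kappa^{11}$ states, and its utilities have absolute value at most $\kappa^{-1/80}$. After any balanced array is added, (a)–(c) hold.*

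*Proof of Theorem 3.1 and Proposition 3.3.* Since $n\le\kappa^{12}$, we can take $\gamma=1/960$. Balance consists of at most $4\kappa^5$ conditions. By Hoeffding's inequality, a uniform array violates each with probability at most $2e^{-\kappa/2}$. A union bound proves the theorem.

For the proposition, place $\kappa^7$ of the vectors $\xi_\omega$ of each class at the center of each subcube, and set all entries of $\zeta_\omega$ to $1/2$. This array stays balanced if its entries change by at most $1/n\le1/(4\kappa)$. For $m>4$, add actions with utility $-1$ for both players. They remain strictly dominated for the receiver. ∎

### 3.1 Proof of Proposition 3.5: A Reduction That Survives Noise

Let $\phi$ have $k$ clauses, and number its literal occurrences $1,\dots,N$, where $N=3k$. Two occurrences *conflict* if they are opposite literals. The formula is satisfiable exactly when one can choose an occurrence from each clause with no conflicts.

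We write $\tilde O(x)$ for a scalar or vector of norm at most $N^{O(1)}x$. Let $\tau$ be the largest power of two that is at most $N^{-C}$. The absolute constant $C$ is chosen last, and no hidden exponent depends on it. Hence $\tilde O(\tau)$ is smaller than every quantity $N^{-O(1)}$ that occurs below. Set
$$\varepsilon=\tau^6,\qquad\lambda=\tau^8,\qquad\eta=\tau^{12},\qquad\beta=\tau^{56},\qquad\kappa=\tau^{-80}.$$

#### Step 1: Constructing the Cheap Talk Instance

**The linear system.** We use variables $\ell_0,\dots,\ell_{2N}$ and $J=k+N$ equations:
$$\ell_0-\sum_{v\in\text{clause }j}\ell_v=0\quad(\text{row }j\le k),\qquad\quad \ell_v-\ell_{N+v}=0\quad(\text{row }k+v,\ 1\le v\le N).$$
Write the system as $B\ell=0$.

**The grid.** Each variable is drawn as a vertical polygonal line, which bends at height $j$ according to its coefficient in row $j$. Let $H=3J^2$. For $0\le v\le2N$ and $0\le j\le J+1$, put
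$$x_{v,j}=vH-\sum_{i<j}B_{i,v}(j-i),\qquad\theta_{v,j}=(x_{v,j},\,j,\,1).$$
Sums over rows start at $i=1$. Note that $x_{v,j}-x_{v-1,j}\ge1$. For $0\le j\le J$, put
$$b_j=(0,1,-j),\qquad a_{v,j}=(1,0,-vH)+\sum_{i\le j}B_{i,v}b_i.$$
Then
$$a_{v,j}\cdot(x,j',1)=x-x_{v,j'}\qquad\text{for }j'\in\{j,j+1\}.\tag{1}$$
Fix an integer $H'=\tilde O(1)$ larger than $|(a_{v,j})_2|+|(a_{v,j})_3|$ for all $v,j$.

We define *blocks* $K$, each with a vertex set $V(K)$.

- For $1\le u\le2N$ and $0\le j\le J$, the block $(u,j)$ has vertices $\theta_{u-1,j},\theta_{u,j},\theta_{u-1,j+1},\theta_{u,j+1}$.
- The *left block*, denoted $-$, has as vertices all $\theta_{0,j}$ and the four vectors $(-H',\pm1,\pm1)$.
- The *right block*, denoted $+$, has as vertices all $\theta_{2N,j}$ and the four vectors $(H',\pm1,\pm1)$.

For every $j$, the names $(0,j)$ and $(2N+1,j)$ refer to the left and right blocks. Each $V(K)$ contains a basis of integer vectors of size $\tilde O(1)$. By Cramer's rule,
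$$|y|=\tilde O\Big(\max_{\theta\in V(K)}|\theta\cdot y|\Big)\qquad\text{for all }y\in\mathbb R^3.\tag{2}$$

For $\ell\in\mathbb R^{2N+1}$, define
$$g_{u,j}(\ell)=\sum_{v<u}\ell_va_{v,j},\qquad\text{so that}\qquad g_{u,j}(\ell)-g_{u,j-1}(\ell)=\Big(\sum_{v<u}B_{j,v}\ell_v\Big)b_j.\tag{3}$$
For the outer blocks, set $g_-=0$ and $g_+=g_{2N+1,0}$.

Call a family of vectors $(y_K)$ *$D$-coherent* if $\theta\cdot y_K\ge\theta\cdot y_{K'}-D$ for all blocks $K,K'$ and all $\theta\in V(K)$. The first lemma says that such a family nearly comes from a solution of the system.

**Lemma 3.6.** *Let $(y_K)$ be $D$-coherent, with $D\ge0$, and put $\ell_v=(y_{v+1,0}-y_{v,0})_1$. Then*
$$y_K=y_-+g_K(\ell)+\tilde O(D),\qquad B\ell=\tilde O(D),\qquad\ell_v\ge-\tilde O(D)\quad(0\le v\le N).$$

**Charges.** Each block gets an integer *charge* $c_K$, initially zero. For each conflicting pair $v<v'$, let $j=k+v$. Add $1$ to the charges of $(v',j-1)$ and $(v'+1,j)$. Subtract $1$ from the charges of $(v',j)$ and $(v'+1,j-1)$.

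By (3), the vectors $g_K(\ell)$ of these four blocks form a parallelogram with sides $\ell_{v'}a_{v',j}$ and $\ell_vb_j$. Let $\psi(y)=y_1y_2$. For all $y$ and $\ell$, it follows that
$$\sum_Kc_K\big(y+g_K(\ell)\big)=0,\qquad\sum_Kc_K\,\psi\big(y+g_K(\ell)\big)=\sum_{v<v'\text{ conflicting}}\ell_v\ell_{v'}.\tag{4}$$
By Lemma 3.6 and (4), we can fix an integer $M=\tilde O(1)$ such that every $D$-coherent family satisfies
$$\Big|\sum_Kc_K(y_K)_1\Big|\le(M-1)D.\tag{5}$$

Let $\bar\theta_K$ be the average of $V(K)$. The second lemma describes the intended menu.

**Lemma 3.7.** *Suppose an occurrence is chosen from each clause with no conflicts. Let $\ell^*_0=1$, let $\ell^*_v=\ell^*_{N+v}=1$ for the chosen $v$, and let all other entries be zero. Put $g^*_K=g_K(\ell^*)$. Then:*

1. *The family $(g^*_K)$ is $0$-coherent.*
2. *If $g^*_K\ne g^*_{K'}$, then $\bar\theta_K\cdot(g^*_K-g^*_{K'})\ge1/|V(K)|$.*
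3. *The first coordinate of $g^*_+$ is $2k+1$. If $g^*_K\notin\{g^*_-,g^*_+\}$, its first coordinate lies in $[1,2k]$.*
4. *The charges of the blocks with any given value of $g^*_K$ sum to zero.*

**Ideal types.** An *ideal type* $i$ has a direction $\theta_i$ and a force $r_i$ in $\mathbb R^3$. For each block $K$ and each $\theta\in V(K)$, create two types:

| Type | Direction | Force |
|---|---|---|
| strong type $(K,\theta)$ | $(1-\tau)\theta+\tau\bar\theta_K$ | $-M\sum_{\theta'\in V(K)}(\theta-\theta')+\tau\theta$ |
| weak type | $\theta$ | $-\tau\theta$ |

Let $e_1,e_2,e_3$ be the standard basis. In each block, call one strong type the *anchor*, and add $c_Ke_1$ to its force. Also add $\tau^4e_1$ to the force of the right anchor, and $-\tau^4e_1$ to that of the left anchor. There are $\tilde O(1)$ types, all their data have size $\tilde O(1)$, and $\sum_ir_i=0$.

**States and utilities.** A class with data $(U,r)$ consists of $L$ states, each with sender utility $U$ and receiver utility $\beta\widehat r$. There are two kinds of classes.

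- For each ideal type $i$ and each $z\in\{0,1\}^4$, there is a class with
$$U=\lambda\widehat\theta_i+\eta z,\qquad r=(-1)^{|z|}\,\frac{r_i}{2\eta^4},$$
where $|z|$ is the number of ones in $z$.
- For each $e\in\{e_2,e_3\}$, there are two *guard* classes, with data $\big(0,\ e/(\tau\eta)\big)$ and $\big(\eta\,\widehat{\Lambda e},\ -e/(\tau\eta)\big)$.

There are $\tilde O(1)\le\kappa$ classes, and all utilities are $\tilde O(\tau^2)$, hence at most $\tau=\kappa^{-1/80}$ in absolute value. The construction takes polynomial time.

#### Step 2: Accounting for the Noise

Add a balanced array. From now on, $u_S$ and $u_R$ denote the perturbed utilities, and
$$R_\sigma=\frac1{\beta L}\sum_\omega\pi(\sigma\mid\omega)\,\Pi u_R(\omega).$$
Let $Y=\{y_\sigma\}$ be a menu, translated and rescaled so that its points have norm $\tilde O(1)$. Suppose that $\pi$ best responds to it. Put $h(\theta)=\max_{y\in Y}\theta\cdot y$, and let $y(\theta)$ be a maximizer, with ties broken by a fixed order. For a map $f:Y\to\mathbb R^3$, define
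$$F(f)=\sum_\sigma R_\sigma\cdot f(y_\sigma).$$
Below, $\xi$ is uniform on $[0,1]^4$, and $Z$ is the set of the fourteen nonconstant vectors in $\{0,1\}^4$.

**Lemma 3.8.** *If the values and the Lipschitz constant of $f$ are $\tilde O(1)$, then*
$$F(f)=F_{\rm ideal}(f)+F_{\rm ghost}(f)+F_{\rm guard}(f)+\tilde O(\tau^{12}),$$
*where*
$$\begin{aligned}
F_{\rm ideal}(f)&=\sum_ir_i\cdot\mathbb E\,f\big(y(\theta_i+\tau^4\Pi\xi)\big),\\
F_{\rm ghost}(f)&=\frac12\sum_{z\in Z}(-1)^{|z|}\sum_ir_i\cdot\mathbb E\,f\big(y(\Pi z+\lambda\theta_i+\eta\Pi\xi)\big),\\
F_{\rm guard}(f)&=\frac1{\tau\eta}\sum_{e\in\{e_2,e_3\}}e\cdot\mathbb E\Big[f\big(y(\Pi\xi)\big)-f\big(y(\Pi\xi+\eta\Lambda e)\big)\Big].
\end{aligned}$$

All three terms vanish when $f$ is constant. Hence
$$\sum_\sigma R_\sigma=\tilde O(\tau^{12}),\qquad\Big(\sum_\sigma R_\sigma\Big)\cdot(q-q')=\tilde O(\tau^6)\quad\text{for }q,q'\in T.\tag{6}$$

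The directions in the ghost term for $z$ have the form $\Lambda(\Pi_0z+\tilde O(\tau^2))$. Note that $|(\Pi_0z)_1|\ge1/3$ for all $z\in Z$. Define
$$\operatorname{osc}=\max_{z\in Z}\ \operatorname{diam}\{y(\Lambda\chi):|\chi-\Pi_0z|\le\tau\}.$$
Since $\sum_ir_i=0$, every $f$ as in Lemma 3.8 satisfies
$$F_{\rm ghost}(f)=\tilde O(\operatorname{osc}).\tag{7}$$
The guards charge the receiver much more than this.

**Lemma 3.9.** *There is an absolute constant $c_0>0$ such that $F_{\rm guard}(\mathrm{id})\le-c_0\operatorname{osc}/\tau$.*

#### Step 3: Excluding Influence via Equilibrium Analysis

We show that an influential equilibrium yields a satisfying assignment. Let $o$ be a point of its menu, and let $\rho>0$ be the largest distance from $o$ to another point of the menu. Put $y_\sigma=(q_\sigma-o)/\rho$. Then $Y$ lies in the unit ball and contains both $0$ and a unit vector. The receiver could always play $o$, so $F(\mathrm{id})\ge0$.

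**The menu is nearly coherent.** For the strong type $i=(K,\theta)$, let $Y_{K,\theta}$ be the random point $y(\theta_i+\tau^4\Pi\xi)$. It maximizes a direction within $\tilde O(\tau)$ of $\theta$, so $\theta\cdot Y_{K,\theta}=h(\theta)+\tilde O(\tau)$. Define
$$D=\sum_K\ \sum_{\theta,\theta'\in V(K)}\mathbb E\big[h(\theta)-\theta\cdot Y_{K,\theta'}\big].$$
Every bracket is nonnegative.

Let $y_K$ be the mean of the random point of the anchor of $K$. For $\theta\in V(K)$ we have $\theta\cdot y_K\ge h(\theta)-D$, so $(y_K)$ is $D$-coherent. Also $\mathbb E|\theta\cdot(Y_{K,\theta'}-y_K)|\le2D$ for all $\theta,\theta'\in V(K)$. By (2),
$$\mathbb E|Y_{K,\theta'}-y_K|=\tilde O(D).\tag{8}$$

The forces that carry the factor $M$ contribute to $F_{\rm ideal}(\mathrm{id})$ the amount
$$-M\sum_K\sum_{\theta,\theta'\in V(K)}\theta\cdot\mathbb E[Y_{K,\theta}-Y_{K,\theta'}]=-MD+\tilde O(\tau).$$
The charges contribute at most $(M-1)D$ by (5), and the remaining forces contribute $\tilde O(\tau)$. By (7) and Lemma 3.9, the ghost and guard terms sum to at most $-\operatorname{osc}$. Lemma 3.8 therefore gives
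$$0\le F(\mathrm{id})\le-D-\operatorname{osc}+\tilde O(\tau).$$
Consequently,
$$D,\ \operatorname{osc},\ F(\mathrm{id})\ \text{ are all }\ \tilde O(\tau).\tag{9}$$

Let $\ell$ be the vector from Lemma 3.6. Its approximate equations and inequalities give $\ell_v\ge-\tilde O(\tau)$ and $|\ell_v|\le\ell_0+\tilde O(\tau)$ for every $v$.

**The weight $\ell_0$ is not small.** Take any $y\in Y$. Each of the eight vectors $\theta=(\pm H',\pm1,\pm1)$ is a vertex of an outer block, so
$$\theta\cdot(y-y_-)\le D+\tilde O(|y_+-y_-|).$$
The convex hull of these vectors contains the unit ball, so the same bound holds for $|y-y_-|$. Since $Y$ has diameter at least $1$, we get $|y_+-y_-|\ge N^{-O(1)}$. Lemma 3.6 now gives
$$\ell_0\ge N^{-O(1)}.\tag{10}$$
Moreover, $(y_+-y_-)_1=\sum_v\ell_v\ge\ell_0/2$. The points $o+\rho y_\pm$ lie in $T$, whose first coordinate has range $[0,1]$. Hence $\rho=\tilde O(1)$.

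**The signals are nearly balanced.** The point $q_\sigma$ maximizes $R_\sigma\cdot q$ over $T$, so $|R_\sigma|\le20\,R_\sigma\cdot(q_\sigma-\bar q)$. Summing and using (6) and (9),
$$\sum_\sigma|R_\sigma|\le20\rho F(\mathrm{id})+\tilde O(\tau^6)=\tilde O(\tau).$$

**Conflicts are excluded.** Apply Lemma 3.8 to $f(y)=\psi(y)e_1$. The last display gives $F(f)=\tilde O(\tau)$. The guard term is zero, because $f$ has only a first coordinate. The ghost term is $\tilde O(\tau)$ by (7) and (9).

In the ideal term, (8) lets us replace each $Y_{K,\theta}$ by $y_K$ at a cost of $\tilde O(\tau)$. The forces carrying the factor $M$ then cancel within each block. Apart from the charges, the other forces are $\tilde O(\tau)$. Thus $\sum_Kc_K\psi(y_K)=\tilde O(\tau)$. By Lemma 3.6 and (4),
$$\sum_{v<v'\text{ conflicting}}\ell_v\ell_{v'}=\tilde O(\tau).$$
Each summand is at least $-\tilde O(\tau)$, so each is $\tilde O(\tau)$.

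Every clause has an occurrence with $\ell_v\ge\ell_0/4$. By (10), no two such occurrences conflict. So $\phi$ is satisfiable, which proves (b).

#### Step 4: Lower-Bounding the Sender's Utility via Equilibrium Construction

Suppose that $\phi$ is satisfiable. Take $g^*$ from Lemma 3.7 and put $\tilde g_K=g^*_K/(2k+1)$. Use one signal for each distinct value of $g^*_K$. For a menu $q$, write $q_K$ for the point assigned to the signal of block $K$, and put $t(q)=(q_+-q_-)_1\le1$.

**A restricted game.** Let $\mathcal Q$ be the polytope of menus in $T$ that satisfy
$$t(q)\ge0.9,\qquad\|q_K-q_--t(q)\tilde g_K\|_\infty\le\tau^2\quad\text{for all }K.\tag{11}$$
It contains the menu $q^\circ_K=(0.005,0,0)+0.99\,\tilde g_K$. Indeed, these points have first coordinates in $[0.005,0.995]$, and their other coordinates change the lottery by only $\tilde O(\varepsilon)$.

Restrict the receiver to $\mathcal Q$, and let the sender choose freely among the signals. By Nash's theorem, applied to the vertices of $\mathcal Q$, this game has an equilibrium $(\pi,q)$. We will show that the constraints (11) are slack at $q$.

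Put $t=t(q)$ and $y_K=q_K-q_-$. Distinct signals have points at distance at least $N^{-O(1)}$. So Lemma 3.8 applies to every $f$ with values $\tilde O(1)$. We evaluate its three terms.

*Strong types.* Let $g^*_K\ne g^*_{K'}$, and let $i$ be a strong type of $K$. Parts 1 and 2 of Lemma 3.7, together with (11), give
$$(\theta_i+\tau^4\Pi\xi)\cdot(y_K-y_{K'})\ge\tau N^{-O(1)}-\tilde O(\tau^2)>0.$$
So every strong type of $K$ chooses $y_K$. The forces carrying $M$ cancel within each block, and the charges cancel by part 4.

*Ghosts.* By part 3 and (11), there is a number $H''=\tilde O(1)$ with the following property. If $|\theta_1|>H''(|\theta_2|+|\theta_3|)$, then $y(\theta)$ is $y_+$ or $y_-$, according to the sign of $\theta_1$. All ghost directions for a given $z$ satisfy this inequality, with the same sign. Hence $F_{\rm ghost}(f)=0$.

*Guards.* Put $\chi=\Pi_0\xi$, which has a bounded density with bounded support. By the same property, $y(\Lambda\chi)\ne y(\Lambda(\chi+\eta e))$ requires $\chi_1=\tilde O(\varepsilon)$. On a line parallel to $e$, each menu point is chosen on an interval. So the inequality holds on a subset of that line of length $\tilde O(\eta)$. By Fubini's theorem, it has probability $\tilde O(\varepsilon\eta)$. Hence $F_{\rm guard}(f)=\tilde O(\varepsilon/\tau)=\tilde O(\tau^5)$.

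Altogether,
$$F(f)=\tau^4\big(f(y_+)-f(y_-)\big)_1+\tau\sum_K\sum_{\theta\in V(K)}\theta\cdot\Big(f(y_K)-\mathbb E\,f\big(y(\theta+\tau^4\Pi\xi)\big)\Big)+\tilde O(\tau^5).\tag{12}$$

**The restriction does not bind.** Put $D'=\sum_K\sum_{\theta\in V(K)}[h(\theta)-\theta\cdot y_K]\ge0$. Apply (12) to the identity, and to the map $f^\circ(y_K)=0.99\,\tilde g_K$. For $f^\circ$, the double sum is nonnegative by part 1 of Lemma 3.7. We obtain
$$F(\mathrm{id})=\tau^4t-\tau D'+\tilde O(\tau^5),\qquad F(f^\circ)\ge0.99\,\tau^4-\tilde O(\tau^5).$$
The receiver weakly prefers $q$ to $q^\circ$. By (6), this gives $F(\mathrm{id})\ge F(f^\circ)-\tilde O(\tau^6)$. Therefore
$$t\ge0.98,\qquad D'=\tilde O(\tau^3),\qquad F(\mathrm{id})\ge0.98\,\tau^4.$$

The family $(y_K)$ is $D'$-coherent. Let $\ell$ be the vector from Lemma 3.6. If $\ell^*_v=0$, the blocks $(v,0)$ and $(v+1,0)$ share a signal, so $\ell_v=0$. Exactly one occurrence in each clause has $\ell^*_v\neq0$. So $B\ell=\tilde O(\tau^3)$ forces $\ell=\ell_0\ell^*+\tilde O(\tau^3)$. It follows that $t=(2k+1)\ell_0+\tilde O(\tau^3)$ and
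$$y_K=t\,\tilde g_K+\tilde O(\tau^3).$$

All the inequalities in (11) are therefore strict. The receiver's payoff is linear in $q$, so $q$ is optimal among all menus in $T$. After discarding any unused signals, $(\pi,q)$ is a cheap talk equilibrium. By (6) and $F(\mathrm{id})\ge0.98\,\tau^4$, the receiver gets strictly more than from any constant lottery.

**The sender's utility.** We have $u_S(\omega)=\xi_\omega+O(\tau)$. By balance, the average over states of an $O(1)$-bounded, $O(1)$-Lipschitz function of $\xi_\omega$ is within $O(1/\kappa)$ of its expectation. So every constant lottery gives the sender $\frac12+O(\tau)$, whether or not $\phi$ is satisfiable. This proves (a).

In the equilibrium above, she gets at least the better of $p(q_+)$ and $p(q_-)$ in every state. These lotteries differ by $t\,d_1+\tilde O(\varepsilon)$. The maximum of two numbers is their mean plus half their distance. So her utility is at least
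$$\tfrac12+\tfrac t2\,\mathbb E|\xi\cdot d_1|-\tilde O(\tau).$$
For $x\in[0,1]$ we have $\mathbb E|\xi_0-x|=\frac14+(x-\frac12)^2$. Taking $x=(\xi_1+\xi_2+\xi_3)/3$ gives $\mathbb E|\xi\cdot d_1|=\frac14+\frac1{36}=\frac5{18}$. Since $\frac12+0.98\cdot\frac5{36}>0.636$, this proves (c) and completes the proof of Proposition 3.5. ∎

## 4 A Tractable Relaxation

The following rounding argument shows that Theorem 3.1 depends on exact sender incentives.

**Proposition 4.1.** *Fix $m$ and $\alpha>0$. For games with $m$ actions and utilities in $[0,1]$, one can compute in polynomial time a strategy pair such that:*

- *the receiver best responds exactly;*
- *every signal used in a state is within $\alpha$ of the sender's best signal in that state;*
- *the sender's utility is at least her optimal exact equilibrium utility minus $\alpha$.*

*Proof.* Let $\mathcal G$ be the set of lotteries whose coordinates are multiples of $1/\lceil m/\alpha\rceil$. Its size is constant.

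Take any equilibrium. Round each response to a point of $\mathcal G$ by rounding each coordinate up or down. Supports do not grow, and each expected utility changes by at most $\alpha/2$. Merge signals with the same rounded response. The receiver still best responds, because an action that is optimal at two posteriors is optimal at their mixtures. The resulting pair satisfies the first two requirements, and the sender loses at most $\alpha/2$.

Now enumerate the nonempty menus $Y\subseteq\mathcal G$. For each one, allow a state to use only those lotteries in $Y$ that are within $\alpha$ of its best. The receiver's best-response conditions and the sender's utility are linear in $\pi$. Solve the resulting linear programs and return the best solution. ∎

## 5 Discussion

**The noise distribution.** At large magnitudes, our proof uses the sharp edges of the uniform distribution. For Gaussian noise, we obtain hardness only at inverse-polynomial magnitude. Whether Gaussian noise of constant variance makes four-action cheap talk tractable is open.

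**The size of the planted payoffs.** We did not optimize $\gamma$. It would be interesting to find the smallest scale at which hardness can be planted in a uniformly random game. We make no claim about the purely random game.

**Exact incentives.** The formula is carried by states in which the sender's realized payoffs are nearly equal across actions. This is consistent with Proposition 4.1. One could ask whether constant-noise hardness persists, with many actions, for approximate equilibria.

**Characterizations.** Unless $\mathrm P=\mathrm{NP}$, Proposition 3.3 rules out any polynomial-time test for influence that is correct on a dense set of rational games and recognizes, in polynomial time, a member of that set in any given ball. Corollary 3.2 gives the probabilistic counterpart. So assuming generic payoffs is not by itself a route to an efficient theory of cheap talk. Such a theory needs structure in the preferences, as in [5, 13], or a relaxed equilibrium notion.

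## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 3.6

If $\theta$ is a vertex of both $K$ and $K'$, coherence gives $|\theta\cdot(y_K-y_{K'})|\le D$.

For $1\le u\le2N$, the blocks $(u,j-1)$ and $(u,j)$ share the vertices $\theta_{u-1,j}$ and $\theta_{u,j}$. These differ only in the first coordinate, and by at least $1$. So the first coordinates of $y_{u,j-1}$ and $y_{u,j}$ differ by at most $2D$. For $u\in\{0,2N+1\}$, the two blocks coincide. It follows that
$$w=y_{v+1,j}-y_{v,j}-\ell_va_{v,j}$$
has first coordinate $\tilde O(D)$.

The blocks $(v,j)$ and $(v+1,j)$ share $\theta_{v,j}$ and $\theta_{v,j+1}$. By (1), both vertices are orthogonal to $a_{v,j}$. So their inner products with $w$ are at most $D$ in absolute value. The vectors $e_1,\theta_{v,j},\theta_{v,j+1}$ form an integer basis of size $\tilde O(1)$, so $w=\tilde O(D)$. Summing over $v<u$ gives
$$y_{u,j}=y_-+g_{u,j}(\ell)+\tilde O(D)\qquad(0\le u\le2N+1).$$

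For $u=2N+1$, the left side does not depend on $j$. By (3), $(B\ell)_jb_j=\tilde O(D)$, so $B\ell=\tilde O(D)$.

Finally, for $v\le N$, the vector $\theta_{v+1,0}$ is a vertex of $(v+1,0)$. Hence
$$-D\le\theta_{v+1,0}\cdot(y_{v+1,0}-y_{v,0})=H\ell_v+\tilde O(D).\qquad∎$$

### A.2 Proof of Lemma 3.7

We have $\ell^*\ge0$ and $B\ell^*=0$. So $g_{2N+1,j}(\ell^*)=g^*_+$ for every $j$. Each row of $B$ has one positive entry, which precedes its negative entries. Hence all the partial sums in (3) are nonnegative at $\ell^*$.

*Part 1.* Let $\theta$ be a grid vertex of the block $(u,j)$, with second coordinate $j$ or $j+1$. For an outer block, choose $j$ to fit. By (1), $a_{v,j}\cdot\theta\ge0$ for $v<u$, and $a_{v,j}\cdot\theta\le0$ for $v\ge u$. Also $b_i\cdot\theta\ge0$ for $i\le j$, and $b_i\cdot\theta\le0$ for $i>j$. By (3), for all $u',j'$,
$$\theta\cdot g^*_{u,j}\ge\theta\cdot g^*_{u',j}\ge\theta\cdot g^*_{u',j'}.$$
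For $\theta=(\pm H',\pm1,\pm1)$, every $a_{v,j}\cdot\theta$ has the sign of $\theta_1$. Both $g^*_K-g^*_-$ and $g^*_+-g^*_K$ are sums of vectors $a_{v,j}$, so the required inequality holds for these vertices too.

*Part 2.* The numbers $\theta\cdot(g^*_K-g^*_{K'})$, for $\theta\in V(K)$, are nonnegative integers. They are not all zero, because $V(K)$ spans $\mathbb R^3$.

*Part 3.* Every $a_{v,j}$ has first coordinate $1$, and $\ell^*$ has $2k+1$ ones. The two sums in the proof of part 1 are nonempty when $g^*_K\notin\{g^*_-,g^*_+\}$.

*Part 4.* For each conflicting pair, $\ell^*_v=0$ or $\ell^*_{v'}=0$. So one side of its parallelogram vanishes, and its four charges cancel in two pairs of blocks with equal $g^*$. ∎

### A.3 A Fact About Convex Functions

The next two proofs use the following estimate.

**Lemma A.1.** *Let $h$ be a convex function on $\mathbb R^d$, let $x,v_1,\dots,v_d\in\mathbb R^d$, and put*
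$$S=\sum_i\big[h(x+v_i)+h(x-v_i)-2h(x)\big].$$
*Let $g$ be a subgradient of $h$ at $x$, and let $g'$ be a subgradient at some $x'\in x+\frac12\operatorname{conv}\{\pm v_i\}$. Then $|v_i\cdot(g'-g)|\le2S$ for every $i$.*

*Proof.* The convex function $\tilde h(x'')=h(x'')-h(x)-g\cdot(x''-x)$ is nonnegative, and it is at most $S$ at each point $x\pm v_i$. So $0\le\tilde h\le S$ on $x+\operatorname{conv}\{\pm v_i\}$. This set contains $x'\pm v_i/2$. Therefore
$$\pm\tfrac12v_i\cdot(g'-g)\le\tilde h(x'\pm v_i/2)-\tilde h(x')\le S.\qquad∎$$

### A.4 Proof of Lemma 3.8

Fix a class with data $(U,r)$. The function $h_U(x)=h(\Pi(U+x))$ on $\mathbb R^4$ is convex and $\tilde O(1)$-Lipschitz. If $y$ is a best point of $Y$ for the utility vector $U+x$, then $\Pi^\top y$ is a subgradient of $h_U$ at $x$.

**Best responses vary little within most subcubes.** For each subcube center $x$, let $S(x)$ be the quantity in Lemma A.1, with the $v_i$ equal to $4/\kappa$ times the standard basis vectors. The subcube lies in $x+\frac12\operatorname{conv}\{\pm v_i\}$. Also $|y|=O(|\Pi^\top y|/\varepsilon)$ for all $y$. So every best point for a noise vector in this subcube is within $O(\kappa S(x)/\varepsilon)$ of $y(\Pi(U+x))$.

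For each $i$, the centers split into $4\kappa^3$ progressions with step $v_i$. Along each progression, the second differences telescope to $\tilde O(1/\kappa)$. Thus $\sum_xS(x)=\tilde O(\kappa^2)$.

**Averages over the class.** Put $f_\omega=\sum_\sigma\pi(\sigma\mid\omega)f(y_\sigma)$. Each subcube holds at most a fraction $2\kappa^{-4}$ of the class. So replacing $f_\omega$ by $f(y(\Pi(U+x)))$, where $x$ is the center of the subcube of $\xi_\omega$, has an average error of $\tilde O(1/(\varepsilon\kappa))$. The same bound holds for this replacement in an expectation over uniform $\xi$.

The vector $\Pi\zeta_\omega$ is a linear function, with bounded coefficients, of the differences $\zeta_{\omega,a}-\zeta_{\omega,0}$. Balance therefore gives, for sums over the class,
$$\frac1L\sum_\omega f_\omega=\mathbb E\,f\big(y(\Pi(U+\xi))\big)+\tilde O\Big(\frac1{\varepsilon\kappa}\Big),\qquad\frac1L\sum_\omega\Pi\zeta_\omega\cdot f_\omega=\tilde O\Big(\frac1{\varepsilon\kappa}\Big).$$
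The class contributes $\frac1L\sum_\omega(r+\Pi\zeta_\omega/\beta)\cdot f_\omega$ to $F(f)$. We have $|r|\le1/\beta$ and $1/(\beta\varepsilon\kappa)=\tau^{18}$. Summing over the classes,
$$F(f)=\sum_{\text{classes }(U,r)}r\cdot\mathbb E\,f\big(y(\Pi(U+\xi))\big)+\tilde O(\tau^{12}).$$
The guard classes give exactly $F_{\rm guard}(f)$.

**Cancellation.** On the real line, almost everywhere,
$$\mathbf 1_{[0,1]}-\mathbf 1_{[\eta,1+\eta]}=\mathbf 1_{[0,\eta]}-\mathbf 1_{[1,1+\eta]}.$$
Taking the product over four coordinates shows that every bounded measurable function $\Phi$ on $\mathbb R^4$ satisfies
$$\sum_{z\in\{0,1\}^4}(-1)^{|z|}\,\mathbb E\,\Phi(\eta z+\xi)=\eta^4\sum_{z\in\{0,1\}^4}(-1)^{|z|}\,\mathbb E\,\Phi(z+\eta\xi).$$
So the sixteen classes of the ideal type $i$ contribute
$$\frac12\sum_{z\in\{0,1\}^4}(-1)^{|z|}\,r_i\cdot\mathbb E\,f\big(y(\Pi z+\lambda\theta_i+\eta\Pi\xi)\big).$$
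The two constant vectors $z$ have $\Pi z=0$ and sign $+1$. The map $y(\cdot)$ is invariant under positive scaling, and $\eta/\lambda=\tau^4$. So these two vectors give $F_{\rm ideal}(f)$, and the other fourteen give $F_{\rm ghost}(f)$. ∎

### A.5 Proof of Lemma 3.9

All constants in this proof are absolute. Put $h_0(x)=h(\Lambda x)$ and $\bar y(x)=\Lambda y(\Lambda x)$. Then $h_0$ is convex and positively homogeneous, and $\bar y(x)$ is a subgradient of $h_0$ at $x$. With $\chi=\Pi_0\xi$, we have $-F_{\rm guard}(\mathrm{id})=D_0/(\tau\varepsilon)$, where
$$D_0=\frac1\eta\sum_{e\in\{e_2,e_3\}}\mathbb E\;e\cdot\big(\bar y(\chi+\eta e)-\bar y(\chi)\big).$$
The integrands are nonnegative, by monotonicity of subgradients.

The map $\Pi_0$ is onto and sends the center of the cube to $0$. So the density of $\chi$ is bounded below by a positive constant on a ball around $0$, of some constant radius $r_0$.

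Fix $z\in Z$. Let $x_0$ be the positive multiple of $\Pi_0z$ of length $r_0/4$. Let $\delta\in[r_0/8,r_0/4]$ be a power of two, so that $\delta$ is a multiple of $\eta$. The first coordinate of $x_0$ is bounded away from zero. We can therefore choose a ball $W$ around $x_0$, of constant radius at most $r_0/4$, such that for every $x\in W$:

- the vectors $\delta e_2,\delta e_3,x/2$ form a basis with bounded inverse;
- $W\subseteq x+\frac12\operatorname{conv}\{\pm\delta e_2,\pm\delta e_3,\pm x/2\}$.

Split the segment from $x-\delta e$ to $x+\delta e$ into $2\delta/\eta$ steps of length $\eta$. Integrated over $x\in W$, each step contributes $O(\eta D_0)$, by the lower bound on the density. Hence
$$\sum_e\int_We\cdot\big(\bar y(x+\delta e)-\bar y(x-\delta e)\big)\,dx=O(D_0).$$
So some $x\in W$ makes both integrands $O(D_0)$. At this point, convexity gives
$$h_0(x+\delta e)+h_0(x-\delta e)-2h_0(x)\le\delta\,e\cdot\big(\bar y(x+\delta e)-\bar y(x-\delta e)\big)=O(D_0).$$
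The second difference along $x/2$ is zero, by homogeneity. Lemma A.1 now shows that $\bar y$ varies by $O(D_0)$ on $W$.

The map $\bar y$ is invariant under positive scaling, so it also varies by $O(D_0)$ on the ball of radius $\tau$ around $\Pi_0z$. Since $|y-y'|\le|\Lambda(y-y')|/\varepsilon$, we conclude that
$$\operatorname{osc}=O(D_0/\varepsilon)=O\big(-\tau F_{\rm guard}(\mathrm{id})\big).\qquad∎$$
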